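# The Optimal Regret–Influence Trade-off in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bandit algorithm, one outcome can alter later decisions, and each altered decision reveals a different outcome in turn. We ask how far this cascade must go. For $K$ arms and $T$ rounds, let the *influence* $\mathcal I_{K,T}$ be the largest expected number of actions that change when the rewards of one round are replaced and the random seed is kept fixed. Let $\mathcal R_{K,T}$ be the worst-case regret. We prove that $\mathcal R_{K,T}\mathcal I_{K,T}=\Omega(T\log K)$ whenever $\mathcal R_{K,T}\le T/50$, even for i.i.d. rewards and full feedback. We then introduce Nested-Sample Hedge (NS-Hedge), which attains $\mathcal R_{K,T}\mathcal I_{K,T}=O(T\log K)$ with bandit feedback on arbitrary bounded reward sequences. It does so at every regret level down to $\sqrt{KT}$ times logarithmic factors. In this range the frontier is determined up to absolute constants, and neither bandit feedback nor adversarial rewards changes it. The algorithm never raises an arm's exploration rate, so all of its estimates come from one sample fixed before play.

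## 1 Introduction

In an adaptive trial, one patient's outcome affects the treatments of later patients. If that outcome was recorded incorrectly, one would like to know how many people were treated differently as a result. Some dependence is necessary for learning. Bandit feedback may amplify it, because a patient who receives a different treatment also produces different data.

Our starting point is the work on allocation instability by Chen and Lu (2026) and Wang, Ye and Zhong (2026). To bound the variance of pull counts, the latter prove a single-reward perturbation estimate for their algorithm SLE-UCB. When it is tuned to regret $R$, a unit change in one reward moves the terminal counts by $O(1+T\log K/R)$.

That estimate does not answer the question above. It concerns totals rather than individual decisions, and it holds on a concentration event for i.i.d. rewards. Most importantly, its rewards are indexed by pull number, so the $n$-th pull of an arm returns the same reward whoever receives it. This is legitimate for computing a variance. For a counterfactual question, outcomes must stay attached to individuals, and then one reward can change every later action of SLE-UCB (Remark 1).

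Several neighbouring notions have been studied. Average sensitivity and Lipschitz continuity measure the effect of an input change on an offline algorithm (Varma and Yoshida, 2021; Kumabe and Yoshida, 2023), and the former is a tool in random-order online learning (Sakaue and Yoshida, 2026). Replicable bandit algorithms repeat their actions when all rewards are redrawn from the same distribution (Esfandiari et al., 2023; Deb and Banerjee, 2026). Ex-post monotonicity restricts the direction in which an allocation responds to a perturbation, but not the size of the response (Babaioff et al., 2014; arXiv:2612.32604).

Known methods give three partial answers. With full feedback, Hedge (Freund and Schapire, 1997) with correlated sampling changes $O(T\log K/R)$ actions. With bandit feedback, a fixed exploration schedule prevents any cascade but forces regret of order $K^{1/3}T^{2/3}$ (Babaioff et al., 2014). Finally, an $\varepsilon$-differentially private algorithm admits, for each perturbation, a coupling with at most $\varepsilon T$ changed actions in expectation. The regret bound $O(\sqrt{KT/\varepsilon})$ of Asi et al. (2025) then gives $O(KT^2/R^2)$, which is trivial near minimax regret. Since privacy forces regret $\Omega(K/\varepsilon)$ (Azize and Basu, 2022), this reduction can never give less than order $KT/R$.

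This leaves two questions: what is the optimal trade-off, and does bandit feedback make it worse?

**Contributions.**

- **A lower bound with the sharp dependence on $K$.** Regret $R\le T/50$ forces influence $\Omega(T\log K/R)$. This holds already for terminal counts, Bernoulli rewards and full feedback.

- **An adversarial bandit algorithm with nonincreasing exploration.** NS-Hedge lowers the exploration rate of an arm that falls behind and never restores it, even if that arm later leads. It still attains regret $\widetilde O(\sqrt{KT})$.

- **The frontier up to absolute constants.** Under NS-Hedge, replacing the rewards of any one round changes the action of any other round with probability $O(\log K/R)$. This matches the lower bound for all $R\gtrsim\log K\log(KT)\sqrt{KT}$.

- **No logarithmic loss for fixed $K$.** A second algorithm extends the frontier to regret $O_K(\sqrt T)$. Thus minimax regret is compatible with influence $O_K(\sqrt T)$, although it forces pull-count standard deviation $\Omega(T)$ (Chen and Lu, 2026).

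**Organization.** Section 2 defines the model, and Section 3 states the results. Sections 4–6 analyse NS-Hedge, and Section 7 treats fixed $K$. Section 8 proves the lower bound, and Section 9 lists what remains open.

## 2 Model and performance metrics

**Reward tables.** Fix $2\le K\le T$. A table $y=(y_{t,i})\in[0,1]^{T\times K}$ is chosen before play. Row $y_t$ lists the potential outcomes of round $t$, and $Y_{t,i}=\sum_{u\le t}y_{u,i}$. We write $y\sim y'$ if the two tables differ in at most one row.

**Online learning and objective.** An algorithm draws a random seed independently of the table. Its action $A_t=A_t(y)$ is a function of the seed and the observed rewards $y_{u,A_u}$, $u<t$. With *full feedback*, it may use all earlier rows. Let $N(y)$ be the vector of terminal pull counts. Runs on different tables always share the seed.

**Definition 1 (Worst-case regret and influence).**
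$$
\mathcal R_{K,T}=\sup_y\Big\{\max_iY_{T,i}-\mathbb E\sum_{t=1}^T y_{t,A_t}\Big\},\qquad
\mathcal I_{K,T}=\sup_{y\sim y'}\sum_{t=1}^T\mathbb P\big(A_t(y)\ne A_t(y')\big).
$$

By the triangle inequality, replacing $k$ fixed rows changes at most $k\mathcal I_{K,T}$ actions in expectation.

The lower bound applies to two smaller quantities. In the Bernoulli instance $\mu\in(0,1)^K$, the entries $y_{t,i}$ are independent Bernoulli$(\mu_i)$ variables. Let $y^{(s)}$ be $y$ with row $s$ redrawn independently.

**Definition 2 (Stochastic regret and count influence).**
$$
\overline{\mathcal R}_{K,T}=\sup_\mu\sum_i\big(\max_j\mu_j-\mu_i\big)\mathbb E N_i,\qquad
\overline{\mathcal I}_{K,T}=\sup_\mu\frac1{2T}\sum_{s=1}^T\mathbb E\|N(y)-N(y^{(s)})\|_1 .
$$

Averaging over tables gives $\overline{\mathcal R}_{K,T}\le\mathcal R_{K,T}$. Each changed action moves $N$ by at most $2$ in $\ell_1$, so $\overline{\mathcal I}_{K,T}\le\mathcal I_{K,T}$.

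**Remark 1 (Stable counts do not imply small influence).** On the two-armed table with all entries $1/2$, SLE-UCB alternates between the arms after initialization, starting with the arm that wins ties. Lowering the first reward of arm 1 by a sufficiently small amount makes arm 2 start instead. Whenever the seed favours arm 1, the two runs disagree in every round $t\ge3$. Hence SLE-UCB has $\mathcal I_{2,T}\ge(T-2)/2$ for every tuning.

## 3 Fundamental limit and Nested-Sample Hedge

### 3.1 $K$-armed lower bound

**Theorem 1 (Regret–influence lower bound).** Let $0<R\le T/50$. Every algorithm with bandit or full feedback and $\overline{\mathcal R}_{K,T}\le R$ satisfies
$$
\mathcal I_{K,T}\ge\overline{\mathcal I}_{K,T}\ge\frac{T\log K}{2000\,R}.
$$

The proof, in Section 8, adapts the fingerprinting argument of Steinke and Ullman (2017) for private selection. The factor $\log K$ parallels the lower bound of Epasto et al. (2020) for $(\ell_\infty,\ell_1)$-Lipschitz soft-max functions.

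### 3.2 Nested-Sample Hedge

The seed consists of independent variables $J_t\sim\mathrm{Unif}[K]$, $U_t\sim\mathrm{Unif}[0,1]$ and $W_{t,i}\sim\mathrm{Exp}(1)$. Let $\mathcal F_t$ be generated by those of rounds $1,\dots,t$. Given exploration rates $g\in[0,1]^K$ and a positive probability vector $p$, define
$$
\mathrm{Play}_t(g,p)=\begin{cases}J_t,&U_t\le g_{J_t},\\ \arg\min_iW_{t,i}/p_i,&\text{otherwise.}\end{cases}\tag{1}
$$
The first case explores arm $J_t$. The second draws an arm from $p$.

The algorithm has one tuning parameter $\lambda$. Set
$$
\iota=\log(KT),\qquad 160\,\iota\sqrt{KT}\le\lambda\le T,\qquad\beta=\lambda/40,\tag{2}
$$
and let $\bar m$ be the power of two in $[T/\lambda,2T/\lambda)$.

**Nested samples.** For each *level* $m\in\mathcal M=\{1,2,4,\dots,\bar m\}$, put
$$
\hat y_{t,i}(m)=K\iota m\,y_{t,i}\,\mathbf 1\{J_t=i,\ U_t\le 1/(\iota m)\}.\tag{3}
$$
Extend this to real $m\in[1,\bar m]$ by linear interpolation. Higher levels use thinner subsamples. Define
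$$
\hat Y_{t,i}(m)=\sum_{u\le t}\hat y_{u,i}(m),\qquad H_{t,i}(m)=\hat Y_{t,i}(m)+\beta\Big(2-\frac tT\Big)m.\tag{4}
$$

**Monotone levels.** For $t=0,\dots,T$, define recursively
$$
Z_{t,i}=e+\frac1{KT}\sum_{u=1}^t\frac1{p_{u,i}},\qquad m_{t,i}=\min\{\log Z_{t,i},\bar m\},\qquad g_{t,i}=\frac2{\iota m_{t,i}},\tag{5}
$$
$$
I_{t,i}=H_{t,i}(m_{t,i}),\qquad\Phi_t=\lambda\log\sum_ie^{I_{t,i}/\lambda},\qquad p_{t+1,i}=e^{(I_{t,i}-\Phi_t)/\lambda}.\tag{6}
$$

> **Algorithm 1 (NS-Hedge).** Start with $p_1$ uniform. For $t=1,\dots,T$:
> 1. Compute the levels $m_t$ and exploration rates $g_t$ from (5).
> 2. Pull $A_t=\mathrm{Play}_t(g_t,p_t)$.
> 3. Compute the indices $I_t$ and the distribution $p_{t+1}$ from (6).

Roughly, $\lambda m_{t,i}$ is a smoothed running maximum of the amount by which arm $i$ has trailed. It is monotone, like the lower envelope in SLE-UCB. When the level rises, the arm's *entire past* is re-estimated from the thinner sample. Earlier decisions therefore affect the estimate only through the single number $m_{t,i}$.

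A thin sample is inaccurate if the arm later recovers, and the bonus in (4) pays for this error. The bonus is granted mainly while the arm has negligible weight, so it costs almost nothing. Crediting an arm for having had low probability recalls the increasing learning rates of Agarwal et al. (2017). The decay of the bonus in $t$ is a second-order correction of the kind used by Steinhardt and Liang (2014).

### 3.3 Achievability and the Pareto frontier

**Theorem 2 (Guarantees for NS-Hedge).** Under (2), NS-Hedge uses only bandit feedback and satisfies
$$
\mathcal R_{K,T}\le\lambda(\log K+10),\qquad
\mathbb P\big(A_t(y)\ne A_t(y')\big)\le\frac{62}\lambda\quad\text{for all }t\text{ and }y\sim y'.
$$
In particular, $\mathcal R_{K,T}\mathcal I_{K,T}\le62\,T(\log K+10)$.

Sections 4–6 contain the proof. Let $\mathcal I^\star_{K,T}(R)$ be the infimum of $\mathcal I_{K,T}$ over bandit algorithms with $\mathcal R_{K,T}\le R$. Taking $\lambda=R/(\log K+10)$ and applying Theorem 1 gives the frontier.

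**Corollary 1.** If $160(\log K+10)\log(KT)\sqrt{KT}\le R\le T/50$, then
$$
\frac{T\log K}{2000\,R}\le\mathcal I^\star_{K,T}(R)\le\frac{62\,T(\log K+10)}{R}.
$$
The same bounds hold with full feedback, and for the quantities in Definition 2.

Every bandit algorithm has regret $\Omega(\sqrt{KT})$ (Auer et al., 2002), so the corollary omits only a logarithmic window at the low-regret end. For fixed $K$, the next result reduces this window to a constant factor.

**Theorem 3 (Fixed number of arms).** For every $R\ge15K^{3/2}\sqrt T$,
$$\mathcal I^\star_{K,T}(R)\le60K^{3/2}\,T/R.$$

The proof is in Section 7.

## 4 Online–offline equivalence and concentration

Condition (2) implies $\lambda\ge160$ and $2\le\iota\le\sqrt T/160$. In particular, $g_{t,i}\le1$. It also implies
$$
K\iota\bar m\le\frac\lambda{20},\qquad\frac{KT\iota}\lambda\le\beta,\qquad\beta^2\ge16KT\iota^2,\qquad e\bar m\le T.\tag{7}
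$$
For every fixed $m\in[1,\bar m]$, interpolation between consecutive powers of two gives
$$
0\le\hat y_{t,i}(m)\le K\iota m\,\mathbf 1\Big\{J_t=i,\ U_t\le\frac2{\iota m}\Big\},\qquad
\mathbb E\hat y_{t,i}(m)=y_{t,i},\qquad\mathbb E\hat y_{t,i}(m)^2\le K\iota m.\tag{8}
$$

Equations (3)–(6) define an offline process, which depends on the table and the seed but not on the actions. In it, $p_t$, $m_t$ and $g_t$ are $\mathcal F_{t-1}$-measurable.

**Lemma 1 (Online–offline equivalence).** Algorithm 1 can compute this process from the rewards it observes.

*Proof.* Suppose that $p_1,\dots,p_t$ have been computed, so that $m_t$ is known. Let $u\le t$. By (8), $\hat y_{u,i}(m_{t,i})$ vanishes unless $J_u=i$ and $U_u\le g_{t,i}$. Levels are nondecreasing, so in that case $U_u\le g_{u,i}$. Then $A_u=i$ and $y_{u,i}$ was observed. Hence $I_t$ and $p_{t+1}$ can be computed after round $t$. ∎

**Lemma 2 (Concentration at all levels).** Let $\mathcal G_t\in\mathcal F_t$ be the event that
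$$|\hat Y_{u,i}(m)-Y_{u,i}|\le\beta m\quad\text{for all }u\le t,\ i\in[K],\ m\in\mathcal M,$$
and let $\mathcal G=\mathcal G_T$. Then $\mathbb P(\mathcal G^c)\le T^{-4}$. On $\mathcal G_t$, for all $u\le t$, $i\in[K]$ and $m,m'\in[1,\bar m]$,
$$
Y_{u,i}\le H_{u,i}(m)\le Y_{u,i}+3\beta m,\qquad|H_{u,i}(m)-H_{u,i}(m')|\le\frac\lambda8|m-m'|.\tag{9}
$$

*Proof.* For fixed $(u,i,m)$, the summands of $\hat Y_{u,i}(m)$ are independent. By (8) and Bernstein's inequality, the failure probability is at most
$$
2\exp\Big(-\frac{\beta^2m^2}{2KT\iota m+\frac23K\iota\beta m^2}\Big)\le2\exp\Big(-\frac{3\beta^2}{8KT\iota}\Big)\le2(KT)^{-6}.
$$
Here we used $m\ge1$, $\beta\le T$ and (7). A union bound over at most $KT^2/2$ triples gives the probability estimate.

On $\mathcal G_t$, the error bound $\beta m$ extends to real $m$ by linearity. The bonus lies in $[\beta m,2\beta m]$, which proves the first part of (9). Between consecutive levels $m$ and $2m$, the estimate $\hat Y_{u,i}$ changes by at most $3\beta m$, so its slope is at most $3\beta$ in absolute value. The bonus has slope at most $2\beta$, and $5\beta=\lambda/8$. ∎

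## 5 Regret Analysis

Fix a table $y$. For every seed, (7) and (8) give
$$
0\le\Phi_t\le\lambda\log K+TK\iota\bar m+2\beta\bar m\le T^2.\tag{10}
$$

**Lemma 3 (One-step bound).** On $\mathcal G_{t-1}$,
$$
\Phi_t-\Phi_{t-1}\le\lambda,\qquad\mathbb E[\Phi_t-\Phi_{t-1}\mid\mathcal F_{t-1}]\le\langle p_t,y_t\rangle+\lambda/T.
$$

*Proof.* By (4),
$$
I_{t,i}-I_{t-1,i}=\big[H_{t-1,i}(m_{t,i})-H_{t-1,i}(m_{t-1,i})\big]+\hat y_{t,i}(m_{t,i})-\beta m_{t,i}/T.
$$
By (9), (5) and $Z_{t-1,i}\ge e$, the bracket is at most
$$\lambda\log\frac{Z_{t,i}}{Z_{t-1,i}}\le\lambda\log\Big(1+\frac1{eKTp_{t,i}}\Big).$$
Since $e^{(\Phi_t-\Phi_{t-1})/\lambda}=\sum_ip_{t,i}e^{(I_{t,i}-I_{t-1,i})/\lambda}$, it follows that
$$
e^{(\Phi_t-\Phi_{t-1})/\lambda}\le\sum_i\Big(p_{t,i}+\frac1{eKT}\Big)\exp\Big(\frac{\hat y_{t,i}(m_{t,i})}\lambda-\frac{\beta m_{t,i}}{\lambda T}\Big).\tag{11}
$$
The right side is at most $(1+1/(eT))e^{1/20}\le e$, which proves the first claim.

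For the second, use $e^x\le1+x+x^2$ on $[0,1]$, together with (8) and (7):
$$
\mathbb E\big[e^{\hat y_{t,i}(m_{t,i})/\lambda}\mid\mathcal F_{t-1}\big]\le1+\frac{y_{t,i}}\lambda+\frac{K\iota m_{t,i}}{\lambda^2}\le\Big(1+\frac{y_{t,i}}\lambda\Big)e^{\beta m_{t,i}/(\lambda T)}.
$$
Thus the conditional expectation of (11) is at most $1+\langle p_t,y_t\rangle/\lambda+2/(eT)$. Jensen's inequality and $\log(1+x)\le x$ complete the proof. ∎

*Proof of the regret bound in Theorem 2.* By (1),
$$
\mathbb E[y_{t,A_t}\mid\mathcal F_{t-1}]=\frac1K\sum_i\big[g_{t,i}y_{t,i}+(1-g_{t,i})\langle p_t,y_t\rangle\big].
$$
Lemma 3 and (10) give
$$\langle p_t,y_t\rangle\ge\mathbb E[\Phi_t-\Phi_{t-1}\mid\mathcal F_{t-1}]-\lambda/T-T^2\mathbf 1_{\mathcal G_{t-1}^c}.$$
Substitute this into the previous display and sum over $t$, using that $g_{t,i}\in[0,1]$ is $\mathcal F_{t-1}$-measurable. With $X_{t,i}=\Phi_t-Y_{t,i}$, the regret on $y$ is at most
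$$
\underbrace{\max_iY_{T,i}-\mathbb E\Phi_T+\Phi_0}_{\text{Term (I)}}+\underbrace{\frac1K\sum_i\mathbb E\sum_{t=1}^Tg_{t,i}(X_{t,i}-X_{t-1,i})}_{\text{Term (II)}}+\lambda+\frac1T.\tag{12}
$$

**Term (I).** On $\mathcal G$, (9) gives $\Phi_T\ge\max_iI_{T,i}\ge\max_iY_{T,i}$. Also $\Phi_T\ge0$ always, and $\Phi_0=\lambda\log K+2\beta$. Hence Term (I) is at most $\lambda\log K+\lambda/20+T^{-3}$.

**Term (II).** Fix $i$ and drop it from the notation. We first show that, on $\mathcal G$,
$$X_{t-1}\le\lambda(\iota+2m_t)\qquad(1\le t\le T).$$
There are two cases.

- If $m_t=\log Z_t$, then $\log(1/p_t)\le\iota+m_t$ by (5). By (9),
$$X_{t-1}=\lambda\log(1/p_t)+I_{t-1}-Y_{t-1}\le\lambda(\iota+m_t)+3\beta m_t.$$
- If $m_t=\bar m$, then (9) gives $X_{t-1}\le\Phi_{t-1}\le\lambda\log K+T+3\beta\bar m$, and $T\le\lambda\bar m$.

Lemma 3 now yields $X_t\le X_{t-1}+\lambda\le\lambda(\iota+3m_t)$ on $\mathcal G$. Put $g_{T+1}=0$. Since $g_t$ is nonincreasing and $X_0\ge0$, summation by parts gives, on $\mathcal G$,
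$$
\begin{aligned}
\sum_{t=1}^Tg_t(X_t-X_{t-1})&\le\sum_{t=1}^T(g_t-g_{t+1})X_t\\
&\le\lambda\iota g_1+\frac{6\lambda}\iota\Big[1+\sum_{t=1}^{T-1}\Big(1-\frac{m_t}{m_{t+1}}\Big)\Big]\\
&\le2\lambda+\frac{6\lambda}\iota(1+\log\bar m)\le8\lambda.
\end{aligned}
$$
The last line uses $1-1/x\le\log x$ and (7). Off $\mathcal G$, the first inequality and (10) bound the sum by $T^2$. Hence Term (II) is at most $8\lambda+T^{-2}$.

**Combining the bounds.** Expression (12) is at most $\lambda\log K+9.05\lambda+3/T\le\lambda(\log K+10)$. ∎

## 6 Influence Analysis

We compare each table with the one obtained by setting row $s$ to zero. In this reference run, the offline process does not depend on which arm was sampled in round $s$. We can therefore average over that arm, which saves a factor $K$.

### 6.1 Coupling the actions

The following is a standard correlated-sampling bound (Kleinberg and Tardos, 2002; Angel and Spinka, 2019).

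**Lemma 4.** For fixed $(g,p)$ and $(g',p')$,
$$\mathbb P\big(\mathrm{Play}_t(g,p)\ne\mathrm{Play}_t(g',p')\big)\le\tfrac1K\|g-g'\|_1+\|p-p'\|_1.$$

*Proof.* The two runs use different cases of (1) with probability $\|g-g'\|_1/K$. Conditioning on $W_{t,i}$ shows that both minimizers in (1) equal $i$ with probability
$$
\Big(\sum_j\max\Big\{\frac{p_j}{p_i},\frac{p'_j}{p'_i}\Big\}\Big)^{-1}\ge\frac{\min\{p_i,p_i'\}}{\sum_j\max\{p_j,p_j'\}}.
$$
With $d=\|p-p'\|_1/2$, the sum over $i$ is at least $(1-d)/(1+d)\ge1-2d$. ∎

### 6.2 Perturbing one round

Let $y\sim y'$ differ in row $s$, and assume $y_s=0$. Primed quantities refer to $y'$. Unprimed quantities, including $\mathcal G$, refer to $y$.

Since $\hat y_{s,i}\equiv0$, neither $\mathcal G$ nor any unprimed quantity in (4)–(6) depends on $(J_s,U_s)$. Fix the rest of the seed so that $\mathcal G$ holds, and let $\mathbb E_s$ average over $(J_s,U_s)$. Define
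$$
\delta_{t,i}=|I'_{t,i}-I_{t,i}|/\lambda,\qquad r_{t,i}=|\log(p'_{t,i}/p_{t,i})|,\qquad v_{t,i}=|m'_{t,i}-m_{t,i}|.
$$
Then $\delta_{0,i}=0$. Equations (6) and (5) give
$$
r_{t,i}\le\delta_{t-1,i}+\Big|\log\sum_jp_{t,j}\,e^{(I'_{t-1,j}-I_{t-1,j})/\lambda}\Big|,\tag{13}
$$
$$
v_{t,i}\le\Big|\log\frac{Z'_{t,i}}{Z_{t,i}}\Big|=\Big|\log\Big(w_0+\sum_{u=1}^tw_u\frac{p_{u,i}}{p'_{u,i}}\Big)\Big|,\tag{14}
$$
where the weights $w_0=e/Z_{t,i}$ and $w_u=1/(KTp_{u,i}Z_{t,i})$ sum to one. Moreover,
$$H'_{t,i}(m)=H_{t,i}(m)+\mathbf 1\{t\ge s\}\,\hat y'_{s,i}(m),$$
so (9) gives
$$
\delta_{t,i}\le\frac{v_{t,i}}8+\frac{\hat y'_{s,i}(m'_{t,i})}\lambda.\tag{15}
$$

**Pathwise perturbation bound.** For all $t,i$ and every value of $(J_s,U_s)$,
$$
\delta_{t,i}\le\tfrac1{10},\qquad r_{t,i}\le\tfrac15,\qquad v_{t,i}\le\tfrac15.\tag{16}
$$
Indeed, suppose this holds before time $t$. Then (13) gives $r_{t,i}\le1/5$, and (14) gives $v_{t,i}\le1/5$. By (15) and (7), $\delta_{t,i}\le1/40+1/20\le1/10$.

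**Expectation of the perturbation.** By (16) and $m_{t,i}\ge1$, the level $m'_{t,i}$ lies in $[\frac45m_{t,i},\frac65m_{t,i}]$. Hence (8) gives
$$
\hat y'_{s,i}(m'_{t,i})\le\tfrac65K\iota m_{t,i}\,\mathbf 1\Big\{J_s=i,\ U_s\le\frac5{2\iota m_{t,i}}\Big\}.
$$
Because $m_{t,i}$ is constant under $\mathbb E_s$, we obtain
$$
\mathbb E_s\,\hat y'_{s,i}(m'_{t,i})\le3.\tag{17}
$$
Next, for any probability vector $w$ and any $|x_k|\le1/5$,
$$
\Big|\log\sum_kw_ke^{x_k}\Big|\le\frac54\sum_kw_k|x_k|.\tag{18}
$$
The logarithm is at least $\sum_kw_kx_k$ by Jensen's inequality. It is at most $\sum_kw_k(e^{x_k}-1)$, and $|e^x-1|\le\frac54|x|$ for $|x|\le1/5$. This proves (18).

We now show by induction that, for all $t,i$,
$$
\mathbb E_s\delta_{t,i}\le\frac5\lambda,\qquad\mathbb E_sr_{t,i}\le\frac{12}\lambda,\qquad\mathbb E_sv_{t,i}\le\frac{15}\lambda.\tag{19}
$$
By (16), inequality (18) applies to (13) and (14). The weights in both are unprimed, so they are constant under $\mathbb E_s$. If (19) holds before time $t$, then (13), (14), (15) and (17) give in turn
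$$
\mathbb E_sr_{t,i}\le\frac94\cdot\frac5\lambda\le\frac{12}\lambda,\qquad
\mathbb E_sv_{t,i}\le\frac54\cdot\frac{12}\lambda=\frac{15}\lambda,\qquad
\mathbb E_s\delta_{t,i}\le\frac{15}{8\lambda}+\frac3\lambda\le\frac5\lambda.
$$

### 6.3 Combining the bounds

Let $Q_t=\frac1K\|g_t-g'_t\|_1+\|p_t-p'_t\|_1$. Since $\iota\ge2$ and all levels are at least $1$, we have $|g_{t,i}-g'_{t,i}|\le v_{t,i}$. On $\mathcal G$, (16) gives $\|p_t-p'_t\|_1\le\frac54\sum_ip_{t,i}r_{t,i}$. Thus (19) implies $\mathbb E_sQ_t\le30/\lambda$ on $\mathcal G$.

Apply Lemma 4 conditionally on $\mathcal F_{t-1}$, and then split the expectation according to $\mathcal G$:
$$
\mathbb P\big(A_t(y)\ne A_t(y')\big)\le\mathbb E\min\{1,Q_t\}\le\mathbb P(\mathcal G^c)+\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathbb E_sQ_t\big]\le\frac{31}\lambda.
$$
Two arbitrary tables that differ in row $s$ have the same reference table. The triangle inequality gives $62/\lambda$ and completes the proof of Theorem 2. ∎

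## 7 A fixed number of arms

Here we let the sample depend on the history, but taper the importance weights so that an observation fades out before it is lost. The base algorithm is Tsallis-INF (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021). Randomized importance weights are also combined with a Tsallis-type regularizer in arXiv:2612.32604, where the goal is monotonicity.

*Proof of Theorem 3.* Put $\eta=3\sqrt K/R\le1/(5K\sqrt T)$. For $a\ge1$, let $k(a,u)=2(a^2-ua^4)_+$. Direct integration gives
$$
\int_0^1k\,du=1,\qquad\int_0^1k^2\,du=\frac43a^2,\qquad\int_0^1(\partial_ak)^2\,du=\frac{16}3.\tag{20}
$$
Let $L_t=\sum_{u\le t}\hat\ell_u$, with $\hat\ell_u$ defined below, and let $p_t$ minimize $\langle p,L_{t-1}\rangle-\frac2\eta\sum_i\sqrt{p_i}$ over probability vectors. Equivalently,
$$a_{t,i}:=p_{t,i}^{-1/2}=\eta(L_{t-1,i}-\tau_t),$$
where $\tau_t<\min_iL_{t-1,i}$ normalizes $p_t$. Pull $A_t=\mathrm{Play}_t(p_t,p_t)$, which has conditional law $p_t$, and set
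$$
\hat\ell_{t,i}=K(1-y_{t,i})\,\mathbf 1\{J_t=i\}\,k(a_{t,i},U_t).
$$
This vanishes unless $J_t=i$ and $U_t<p_{t,i}$, so it is observable. By (20), its conditional mean is $1-y_{t,i}$.

**Regret.** For nonnegative loss vectors and every arm $j$, the standard bound for this regularizer (see Abernethy et al., 2015) is
$$
\sum_t\big(\langle p_t,\hat\ell_t\rangle-\hat\ell_{t,j}\big)\le\frac{2\sqrt K}\eta+\eta\sum_t\sum_ip_{t,i}^{3/2}\hat\ell_{t,i}^2.
$$
Since $\mathbb E[\hat\ell_{t,i}^2\mid\mathcal F_{t-1}]\le4K/(3p_{t,i})$, the regret is at most $2\sqrt K/\eta+\frac43\eta K^{3/2}T\le R$.

**Influence.** Let $y\sim y'$ differ in row $s$, and put $d_t=L'_t-L_t$. The normalizer is nondecreasing in each coordinate of $L$ and commutes with adding a constant to all coordinates. It is therefore $1$-Lipschitz in $\ell_\infty$, which gives
$$|a'_{t,i}-a_{t,i}|\le2\eta\|d_{t-1}\|_2.$$
For $t>s$, both runs estimate the same row without bias, so $d_t-d_{t-1}$ has conditional mean zero. By (20) and Minkowski's integral inequality,
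$$
\mathbb E\big[\|d_t-d_{t-1}\|_2^2\mid\mathcal F_{t-1}\big]\le\frac{16K}3\sum_i(a'_{t,i}-a_{t,i})^2\le\frac{64}3K^2\eta^2\|d_{t-1}\|_2^2\le\frac{\|d_{t-1}\|_2^2}T.
$$
Hence $\mathbb E[\|d_t\|_2^2\mid\mathcal F_s]\le e\|d_s\|_2^2$ for $t\ge s$. Also $d_t=0$ for $t<s$, and $\mathbb E\|d_s\|_2\le\sum_i|y_{s,i}-y'_{s,i}|\le K$. So $\mathbb E\|d_t\|_2\le\sqrt e\,K$ for all $t$.

The mean value theorem gives $|p'_{t,i}-p_{t,i}|\le2(p_{t,i}+p'_{t,i})|a'_{t,i}-a_{t,i}|$, and therefore $\|p'_t-p_t\|_1\le8\eta\|d_{t-1}\|_2$. By Lemma 4,
$$\mathbb P\big(A_t(y)\ne A_t(y')\big)\le\tfrac32\cdot8\eta\sqrt e\,K\le20K\eta.$$
Summing over $t$ gives $\mathcal I_{K,T}\le60K^{3/2}T/R$. ∎

## 8 Proof of the $K$-armed lower bound

*Proof of Theorem 1.* Parametrize the Bernoulli instances by $\mu_i=1/(1+e^{-\theta_i})$, and let $f_i(\theta)=\mathbb E_\theta N_i$. This function is smooth and bounded, with bounded derivatives.

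**Influence limits the response to the means.** Differentiating the likelihood of the table, and using that $(y,y^{(s)})$ is exchangeable, gives
$$
\partial_if_i=\sum_s\mathbb E_\theta\big[(y_{s,i}-\mu_i)N_i(y)\big]
=\frac12\sum_s\mathbb E_\theta\big[(y_{s,i}-y^{(s)}_{s,i})(N_i(y)-N_i(y^{(s)}))\big].
$$
Since $|y_{s,i}-y_{s,i}^{(s)}|\le1$, for every $\theta$ we have
$$
\sum_i\partial_if_i(\theta)\le T\,\overline{\mathcal I}_{K,T}.\tag{21}
$$

**Small regret forces a large response.** Put $x=50R/T\le1$ and $b=4x/\log K$. Draw the $\theta_i$ independently with density $e^{-|\theta|/b}/(2b)$, and let $F(\theta)=\sum_{i:\theta_i<0}f_i(\theta)$. Integration by parts and $\sum_if_i=T$ give
$$
\mathbb E\sum_i\partial_if_i=\frac1b\,\mathbb E\sum_i\operatorname{sgn}(\theta_i)f_i=\frac{T-2\,\mathbb EF}b.\tag{22}
$$
If $\max_i\theta_i\ge x$, every arm with $\theta_i<0$ has gap at least $1/(1+e^{-x})-1/2\ge x/5$. The regret bound then gives $F\le5R/x=T/10$. The complementary event has probability
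$$
\big(1-\tfrac12K^{-1/4}\big)^K\le0.34.
$$
For $K=2$ this is a direct computation. For $K\ge3$, the left side is at most $\exp(-3^{3/4}/2)<0.33$.

Thus $\mathbb EF\le0.44\,T$, and (22) is at least $0.12\,T/b$. Comparing with (21),
$$
\overline{\mathcal I}_{K,T}\ge\frac{0.12}b\ge\frac{T\log K}{2000\,R}.\qquad∎
$$

**Remark 2 (A consequence for instability).** With bandit feedback, $\partial_if_i=\operatorname{Cov}(N_i,M_i)$, where $M_i=\sum_t\mathbf 1\{A_t=i\}(y_{t,i}-\mu_i)$ is the score of the observed history. Since $\sum_i\mathbb EM_i^2\le T/4$, the Cauchy–Schwarz inequality and (22) show that some Bernoulli instance has
$$
\Big(\sum_i\operatorname{Var}N_i\Big)^{1/2}\ge\frac{T^{3/2}\log K}{1000\,R}.
$$
Wang, Ye and Zhong (2026) bound the product of regret and the largest pull-count standard deviation by $O(T^{3/2}\log K)$. Their factor $\log K$ is therefore necessary if the largest variance is replaced by the total variance.

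## 9 Conclusion

Learning with regret $R$ requires a single outcome to change order $T\log K/R$ later decisions. NS-Hedge changes no more than this, despite bandit feedback and arbitrary bounded rewards.

Two questions remain. First, the sharp dependence on $K$ is undetermined for regret between $\sqrt{KT}$ and $\log K\log(KT)\sqrt{KT}$. Second, our guarantees average over the seed and assume a table fixed in advance. They do not cover a perturbation chosen after seeing the seed or the actions, and the frontier for such perturbations may differ.
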